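# Every Attribute Leaks: The Exact Price of Useful Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogan, Chator, Kaptchuk, Varia and Devadas showed that a useful advertising ecosystem with differentially private metrics fails to hide *some* attribute of its audience perfectly. In this work, we determine which attributes leak and by how much.

First, *every* attribute leaks, whatever the reporting mechanism. Suppose that reports preserve the result of an A/B test up to error $\alpha$, and that the adversary's possible priors include a neighborhood of a population on which the two ads tie. If $\alpha<(1-\delta)/(1+e^\varepsilon)$, then large campaigns violate $(\varepsilon,\delta)$-attribute privacy for every attribute. This threshold is optimal.

Second, we characterize everything an advertiser can learn when an attribute with unknown correlations is protected. Finally, for every class of priors, we find the exact optimal distinguishing advantage and, up to constants, the campaign size needed to approach it.

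## 1 Introduction

Advertisers use performance metrics to learn about the people who see their ads. Most proposals for private metrics protect individuals with differential privacy, which deliberately permits inferences about groups. An ad audience is often a narrow and identifiable group, so its composition can itself be sensitive.

Hogan et al. [9] formalized this concern by modeling the whole advertising pipeline. Their main theorem says that a useful ecosystem, whose metrics are differentially private with parameter below one, violates *attribute privacy* [17] for some attribute. They suggest responding by protecting only the sensitive attributes, using metrics that know how the ads were targeted.

**What the existing theorem leaves open.** The theorem leaves a designer three ways out:

- Metrics might use a mechanism other than differential privacy.
- The attribute that leaks might be harmless.
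- The leakage might be tiny, since the proof treats attribute privacy as exact independence and so addresses only $\varepsilon=\delta=0$.

We close all three, with bounds that are matched by mechanisms.

### 1.1 Our Contributions

- **A sharp impossibility theorem for every attribute.** Theorem 1 removes the differential privacy hypothesis, replaces "some attribute" by "every attribute," and gives the optimal threshold for all $(\varepsilon,\delta)$. A single prior witnesses all the violations, using secrets whose probabilities do not vanish as the campaign grows.

- **A characterization of attribute-private market research.** Theorem 2 covers arbitrary adaptive advertisers. Protecting one attribute forces the advertiser's view to be close to a *locally* private report in which the entire population acts as one user. Nothing more is forced, even when all attributes are protected. As a consequence, answering $k$ questions, each with error $\beta$, costs $\varepsilon=kJ(\beta)/2+O(\log k)$, where $J(\beta)$ is the capacity of the binary symmetric channel.

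- **Optimal advantage and campaign size for any priors.** Theorem 3 solves the distinguishing game for every class of priors and every set of sensitive attributes. Theorem 4 gives closed-form campaign sizes for targeting-aware metrics.

## 2 Background

### 2.1 The Advertising Pipeline

An advertiser registers a *campaign*, consisting of an audience and a set of ads. Targeting chooses an ad for each user, who may then *convert*, for example by making a purchase. Attribution credits conversions to ads, giving each ad a *score*. A reporting function turns the scores into the report that the advertiser sees. An *A/B test* asks which of two ads scored higher.

### 2.2 Related Work

The closest work is [9], whose argument has two steps. The first bounds the increase in campaign size needed to distinguish two populations under differential privacy, using private testing results such as [1]. The second infers a failure of perfect attribute privacy from any positive distinguishing advantage. We use neither step. Corollary 1 gives the sharp form of the second. Our campaign size bounds concern attribute privacy, so they answer a different question from the first.

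Attribute privacy is due to Zhang, Ohrimenko and Cummings [17] and instantiates the Pufferfish framework [12]. That paper and Chen and Ohrimenko [2] construct mechanisms under assumptions on the priors. Li [13] studies inference about individuals when ad interactions expose their identities.

Theorem 2 follows the spirit of the impossibility results of Dwork and Naor [7] and Kifer and Machanavajjhala [11]. Those results allow arbitrary side information or arbitrary priors on datasets, whereas our users are i.i.d. and our priors can lie in an arbitrarily small neighborhood. Lin et al. [14] observe in a Gaussian example that hiding the mean across all distributions also destroys the variance. Their lower bounds concern distortion under a different privacy measure.

We borrow several techniques: randomized response [16, 10], packing arguments [8], and Hellinger moduli of continuity [5]. Iterating a one-step privacy bound along a graph is known from group privacy [4] and from optimal binary mechanisms on graphs of datasets [3, 15]. Our contribution to this last approach is to show that attribute privacy is governed, in both directions, by a particular graph on *populations*.

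## 3 Defining Privacy

A user is a vector $x\in\{0,1\}^\ell$, with $\ell\ge2$. A *population* $D$ is a distribution on users, and an audience consists of $n$ independent draws from $D$. Let $p_i=\Pr_D[x_i=1]$, and let $N_i$ be the number of audience members with $x_i=1$.

Once the ecosystem and the advertiser's strategy are fixed, the advertiser's view is a randomized function of the audience. We write $V(D)$ for its law.

Fix $\varepsilon\ge0$ and $0\le\delta<1$. Two laws are *close*, written $P\approx Q$, if for every event $S$,
$$P(S)\le e^\varepsilon Q(S)+\delta\quad\text{and}\quad Q(S)\le e^\varepsilon P(S)+\delta .$$
Closeness survives post-processing. It is also *convex*: if $P_\omega\approx Q_\omega$ for all $\omega$, then the two mixtures over a random $\omega$ are close.

**Definition 3.1 (Attribute privacy [17, 9]).** Let $\Theta$ be a set of populations, called the priors. The view is *private for attribute $i$* if
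$$V(D\mid N_i=k)\approx V(D\mid N_i=k')$$
for all $D\in\Theta$ and all counts $k,k'$ of positive probability.

By convexity, conditioning on sets of counts gives the same definition. We reserve $\varepsilon_0$ for the parameter of ordinary differential privacy.

**Reweighting.** If $0<p_i<1$, let $D^{i,0}$ and $D^{i,1}$ be $D$ conditioned on $x_i=0$ and on $x_i=1$. For $q\in[0,1]$, put
$$D^{i,q}=(1-q)D^{i,0}+qD^{i,1}.$$

**Chaining.** Define
$$T(s)=\min\{1,\ e^\varepsilon s+\delta,\ 1-e^{-\varepsilon}(1-s-\delta)\},\qquad a_k=\max_{0\le s\le1}\big(T^k(s)-s\big),$$
where $T^k$ is the $k$-fold iterate. The definition of closeness gives two properties:

- If $P\approx Q$, then $Q(S)\le T(P(S))$.
- $\mathrm{Bern}(s)\approx\mathrm{Bern}(T(s))$.

The map $T$ is nondecreasing, concave and $e^\varepsilon$-Lipschitz, and $T(s)\ge s$. If $(\varepsilon,\delta)\ne(0,0)$, then $T(s)>s$ on $(0,1)$, so $a_k\to1$. We set $a_\infty=1$.

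## 4 Modeling the Ecosystem

We use the ecosystem of [9]. Theorem 2(a) applies to any interaction with it. Our other results concern a *basic run*, in which one campaign is active, each user sees one of its ads, and one report is requested.

In a basic run, browsing and engagement use fresh randomness for each user, and one type of conversion is counted. A conversion gives one unit of credit to the user's only impression.

Each user therefore produces an *outcome*, which is either the ad on which they converted or $\bot$. Let $\mathcal O$ be the set of outcomes and $m=|\mathcal O|$. Let $W(o\mid x)$ be the probability that user $x$ has outcome $o$, and let $WD$ be the outcome law under $D$.

The reporting function $f_r$ receives the scores, or equivalently the histogram of outcomes. Since users are exchangeable, it can simulate the list of outcomes by ordering the histogram at random. We model *targeting-aware* metrics for attribute $i$ by appending $x_i$ to each outcome.

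## 5 The Exact Tension Between Privacy and Usefulness

### 5.1 Defining Utility

We use the following conditions from [9, Section 5.1]. We take the relevance score $\mathit{close}$ to be a strictly decreasing function of Hamming distance.

**Targeting.** For any two active ads, the difference in their delivery probabilities is at least $\alpha_t$ times the difference in the closeness of their audiences to the user.

**Engagement.** For any two ads, the difference in their conversion probabilities is at least $\alpha_e>0$ times the difference in their closeness to the user.

**Metrics.** The function $f_r$ preserves a test $f_s$ with error $\alpha_r$ if, for every score vector $\sigma$,
$$\big|\Pr[f_s(\sigma)=1]-\Pr[f_s(f_r(\sigma))=1]\big|<\alpha_r .$$

Consider a campaign containing distinct ads $A,B\in\{0,1\}^\ell$. We call the ecosystem *useful* if these conditions hold for the A/B test $f_s(\sigma)=\mathbf 1[\sigma_A>\sigma_B]$.

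A *tie* is a full-support population under which $A$ and $B$ have equal expected scores. Ties form a nonempty open subset of an affine space (Appendix C). "Almost every" always refers to Lebesgue measure.

The *advantage* of an advertiser who outputs a bit is $\Pr_{D_1}[1]-\Pr_{D_0}[1]$.

### 5.2 Formal Statement

**Theorem 1 (Every attribute leaks).** *Consider a basic run of a useful ecosystem with an arbitrary reporting function.*

*(a) For almost every tie $D$ there is $c>0$, depending only on $D$ and $W$, such that the following holds for every attribute $i$, every $n$, and $0<t\le\min(p_i,1-p_i)\sqrt n$. If*
$$V\big(D\mid N_i\ge np_i+t\sqrt n\big)\approx V\big(D\mid N_i\le np_i-t\sqrt n\big),$$
*then*
$$\alpha_r\ \ge\ \frac{1-\delta}{1+e^\varepsilon}-e^{-ct^2}.$$
*In particular, suppose $\alpha_r<(1-\delta)/(1+e^\varepsilon)$ and $\Theta$ contains a neighborhood of some tie. Then, for all large $n$, the ecosystem is private for no attribute.*

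*(b) If $\alpha_r>(1-\delta)/(1+e^\varepsilon)$, then some reporting function preserves the A/B test with error $\alpha_r$ and is private for every attribute, every $n$ and every $\Theta$.*

Part (a) includes attributes that targeting, engagement and the ads never use. A constant $t$ suffices for the violation. By the central limit theorem, both secrets then have probability bounded away from zero.

Metrics utility asks for accuracy on every score vector. We next drop all the utility conditions and ask only what the advertiser can learn about a list of candidate populations.

**Definition 5.1 (Splices).** Let $D_1,\dots,D_N$ have full support. We say that $\Theta$ *contains their $i$-splices* if, for all $u,v$, it contains $(1-q)D_u^{i,0}+qD_v^{i,1}$ for some $q\in(0,1)$.

The class of all populations has this property. So does any neighborhood
$$\Theta_r(D_*)=\{D\propto D_*e^{f}:\|f\|_\infty\le r\}$$
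that contains the candidates, however small $r$ is. To see this, use one candidate's $f$ where $x_i=0$ and the other's where $x_i=1$.

**Theorem 2 (What can be learned).**

*(a) Consider any ecosystem, any adaptive advertiser and any $n$. Suppose the view is private for one attribute $i$, and $\Theta$ contains the $i$-splices of $D_1,\dots,D_N$. Put $K_u=V(D_u)$. Then there are laws $L_1,\dots,L_N$ with*
$$K_u\approx L_u\quad\text{and}\quad L_u\approx L_v\qquad\text{for all }u,v. \tag{1}$$

*(b) Let $(\varepsilon,\delta)\ne(0,0)$ and $\varepsilon_0>0$. There is a basic run satisfying targeting and engagement utility such that the following holds for almost every $(D_1,\dots,D_N)$. Whenever laws $K_u,L_u$ on a finite set satisfy (1), there are reporting functions with $V(D_u)\to K_u$ for all $u$ as $n\to\infty$. These functions are $\varepsilon_0$-differentially private, and are private for all $\ell$ attributes against all priors.*

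Let $J(\beta)=\ln2+\beta\ln\beta+(1-\beta)\ln(1-\beta)$.

**Corollary 1.** *In the setting of Theorem 2(a), draw the index $u$ uniformly.*

1. *The advertiser identifies $u$ with probability at most $T(r_N)$, where*
$$r_N=\frac{e^\varepsilon+(N-1)\delta}{e^\varepsilon+N-1}.$$
2. *For two candidates, the advantage is at most*
$$1-2e^{-\varepsilon}\max\Big\{0,\ \frac{1-\delta}{1+e^\varepsilon}-\delta\Big\}.$$
3. *Let $\delta=0$, index the candidates by $u\in\{0,1\}^k$, and fix $\beta\in(0,1/2)$. If the advertiser estimates the bits of $u$ with average error at most $\beta$, then $\varepsilon\ge kJ(\beta)/2$.*

*In the setting of Theorem 2(b), the first two bounds are attained as $n\to\infty$, and the third is tight up to an additive $O_\beta(\log k)$.*

At $\varepsilon=\delta=0$, item 2 recovers the conclusion of [9] for every attribute and every test. When $\delta=0$, it shows that the benchmark advantage of $2/3$ used in [9] has threshold $\varepsilon=\ln2$.

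Theorem 2 and the campaign size bounds below rest on two lemmas.

**Lemma 1.** *Suppose the view is private for $i$, and $D\in\Theta$ has $0<p_i<1$. Then $V(D^{i,q})\approx V(D^{i,q'})$ for all $q,q'\in[0,1]$.*

The second lemma says that, for large campaigns, these are the only constraints. Fix a set $C$ of sensitive attributes. Define the *hop relation* $R$ on laws over $\mathcal O$ as the closure of
$$\{(WD^{i,q},WD^{i,q'}) : D\in\Theta,\ i\in C,\ 0<p_i<1,\ q,q'\in[0,1]\},$$
together with all pairs $(z,z)$. This relation is compact and symmetric.

Let $H$ be Hellinger distance, so $H^2(P,Q)=\frac12\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$. Call $z,z'$ *$\eta$-adjacent* if some $(\mu,\nu)\in R$ has $H(z,\mu)\le\eta$ and $H(z',\nu)\le\eta$. Let $\mathcal B_\eta(D)$ be the closed Hellinger ball of radius $\eta$ around $WD$.

**Lemma 2.** *Let $(\varepsilon,\delta)\ne(0,0)$ and $\eta>0$. Let $\psi$ be a measurable map from laws on $\mathcal O$ to laws on a finite set $Y$, with $\psi(z)\approx\psi(z')$ whenever $z,z'$ are $\eta$-adjacent. For every $n$ there is a reporting function, private for all $i\in C$, such that*
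$$\mathrm{TV}\big(V(D),\psi(WD)\big)\le\frac{\Lambda m}{2n\eta^2},\qquad \Lambda=1+\frac{1+e^\varepsilon}{\delta+(e^\varepsilon-1)/|Y|},$$
*whenever $\psi$ is constant on $\mathcal B_\eta(D)$. The function can also be made $\varepsilon_0$-differentially private, with the error bound replaced by one that tends to zero as $n\to\infty$.*

**Proof Sketch.** For Theorem 1, we show that at a generic tie every attribute is correlated with the score difference. Moving its count by a large multiple of $\sqrt n$ then decides the A/B test.

For Theorem 2(a), Lemma 1 gives the chain
$$V(D_u)\approx V(D_u^{i,0})\approx V(D_v^{i,1})\approx V(D_v).$$
Averaging the two middle types of law produces $L_u$. For the converse, we show that generic candidates admit no shorter chain, even when all attributes can be reweighted, and then apply Lemma 2. Full proofs appear in Appendices A–D.

### 5.3 Sample Complexity

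Now fix any $W$, $\Theta$ and $C$, and two populations $D_0,D_1$. Let $n^*(a)$ be the smallest campaign size at which a reporting function, private for all $i\in C$, allows advantage at least $a$. Define
$$\eta_k=\min_{(\mu_1,\nu_1),\dots,(\mu_k,\nu_k)\in R}\ \ \max_{0\le j\le k}H(\nu_j,\mu_{j+1}),\qquad \nu_0=WD_0,\quad \mu_{k+1}=WD_1 .$$
This measures how nearly $k$ hops connect the two populations, and it is nonincreasing in $k$. The *hop distance* $h$ is the least $k$ with $\eta_k=0$, or $\infty$ if there is none.

**Theorem 3 (Arbitrary priors).** *Let $(\varepsilon,\delta)\ne(0,0)$. The supremum of the advantage, over all campaign sizes and all private reporting functions, is exactly $a_h$. Requiring $\varepsilon_0$-differential privacy as well does not change it.*

*Moreover, if $k<h$ and $a_k<a<a_{k+1}$, then*
$$\frac{(a-a_k)^2}{2(k+1)^2e^{2k\varepsilon}\,\eta_k^2}\ \le\ n^*(a)\ \le\ \left\lceil\frac{9\Lambda m}{(a_{k+1}-a)\,\eta_k^2}\right\rceil,$$
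*where $\Lambda$ is as in Lemma 2 with $|Y|=2$.*

A campaign with two ads has $m=3$. In that case $n^*(a)$ has order $\eta_k^{-2}$, with constants that do not depend on the populations, the priors or $\ell$.

For targeting-aware metrics, the answer is explicit and independent of $m$. For $b\in\{0,1\}$, put
$$H_b=H(WD_0^{i,b},WD_1^{i,b}),\qquad s_b=H_b^2\cdot\min_{u\in\{0,1\}}\Pr_{D_u}[x_i=b].$$
With the convention $1/0=\infty$, set
$$n_1=\frac1{H^2(WD_0,WD_1)},\qquad n_2=\frac1{\max(s_0,s_1)},\qquad n_3=\frac1{\min(s_0,s_1)} .$$

**Theorem 4 (Targeting-aware metrics).** *Let $C=\{i\}$, let outcomes include $x_i$, and let $\Theta$ contain the $i$-splices of $D_0,D_1$. No advantage above $a_3$ is possible. For $k\in\{1,2,3\}$ and $a_{k-1}<a<a_k$,*
$$\frac{(a-a_{k-1})^2}{8}\,n_k\ \le\ n^*(a)\ \le\ \Big\lceil16\,n_k\ln\frac{8}{a_k-a}\Big\rceil .$$

Appendices E and F prove these two theorems.

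## 6 Consequences for Private Advertising

**Protecting only sensitive attributes still limits all market research.** Under the hypothesis of Theorem 2(a) with $\delta=0$, protecting one attribute caps the advertiser's information about the candidate population at $2\varepsilon$ nats (Appendix D). The cap applies to all campaigns on that audience combined.

**Targeting awareness helps by a bounded amount.** Suppose that $\Theta$ contains all populations, $C=\{i\}$, and the scores do not depend on $x_i$. Overwriting $x_i$ by $0$ in $D_0$ and by $1$ in $D_1$ shows that $h\le1$. Score-only metrics therefore allow advantage at most $a_1$. Targeting-aware metrics approach $a_3$ when $s_0,s_1>0$, but $a_3\le3a_1$.

**Some assumption on the priors is necessary.** Let $\Theta$ consist only of the two populations
$$D_u(x)=2^{-\ell}\big(1+\tfrac12(-1)^{u+x_1+\dots+x_\ell}\big),\qquad u\in\{0,1\}.$$
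Under both, a user's parity is independent of each single attribute. Releasing the parities is thus perfectly private for every attribute, yet gives advantage tending to one. Theorem 3 determines what any given restriction of the priors buys.

**Scope.** The impossibility parts of Theorems 2–4 use all count secrets, including the all-or-none secrets considered in [9]. Theorem 1 needs only secrets of constant probability. We make no claim that the mechanism for a general $\Theta$ is computationally efficient.

## 7 Conclusion

The leakage identified by Hogan et al. reaches every attribute, occurs under any reporting mechanism, and has an exact threshold. What remains possible under attribute privacy is determined by the hop relation. Accurate metrics with strong attribute privacy therefore require real knowledge of how sensitive attributes correlate with the rest of the data.

## A Proof of Lemma 1

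*Facts.* We first collect the standard facts used throughout the appendices.

**Fact 1 (Hoeffding, Chernoff).** A sum of $n$ independent variables in $[-1,1]$ deviates from its mean by at least $s$, in a specified direction, with probability at most $e^{-s^2/2n}$. A binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$.

**Fact 2 (Hellinger distance).** $H$ is a metric, $H^2\le\mathrm{TV}$, and $\mathrm{TV}(P^n,Q^n)\le\sqrt{2n}\,H(P,Q)$. Each error probability of the likelihood ratio test on $n$ samples is at most $e^{-nH^2(P,Q)}$.

**Fact 3 (Entropy bounds).** If a uniform bit can be guessed from an observation with error $\beta$, their mutual information is at least $J(\beta)$. Also, $\binom k\rho\ge2^ke^{-kJ(\rho/k)}/(k+1)$.

*Proof of Lemma 1.* Conditioned on $N_i=k$, a uniformly random set of $k$ users is drawn from $D^{i,1}$ and the others from $D^{i,0}$, independently. This description does not involve $p_i$. Hence, for every $q\in[0,1]$,
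$$V(D^{i,q})=\sum_{k=0}^n\binom nk q^k(1-q)^{n-k}\,V(D\mid N_i=k).$$
The conditional laws on the right are pairwise close. Apply convexity with independent $k\sim\mathrm{Bin}(n,q)$ and $k'\sim\mathrm{Bin}(n,q')$. ∎

## B Proof of Lemma 2

*Concentration.* Let $\hat z$ be the empirical law of $n$ independent outcomes, not necessarily identically distributed, and let $\mu=\mathbb E\hat z$. Then $\mathrm{Var}\,\hat z(o)\le\mu(o)/n$, and $\hat z(o)=0$ almost surely if $\mu(o)=0$. Using $(\sqrt a-\sqrt b)^2\le(a-b)^2/b$, we obtain $\mathbb EH^2(\hat z,\mu)\le m/2n$. Markov's inequality gives
$$\Pr[H(\hat z,\mu)>\eta]\le\zeta:=\frac{m}{2n\eta^2}. \tag{2}$$

*Mechanism.* Let $\lambda=\min\{1,(\Lambda-1)\zeta\}$. With probability $\lambda$, report a uniform element of $Y$. Otherwise, report a sample from $\psi(\hat z)$. If $\psi$ is constant on $\mathcal B_\eta(D)$, then (2) bounds the total variation error by $\zeta+\lambda\le\Lambda\zeta$.

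*Privacy.* The case $\lambda=1$ is trivial, so assume $\lambda<1$. Fix $D\in\Theta$ and $i\in C$. If $p_i\in\{0,1\}$, only one count is possible and there is nothing to prove.

Otherwise, condition on $N_i=k$. The histogram is then distributed as that of $n$ independent outcomes with average law $\mu_k=WD^{i,k/n}$. Let $P_k$ be the law of a sample from $\psi(\hat z)$. Let $G_k$ be the same law after replacing $\hat z$ by $\mu_k$ whenever $H(\hat z,\mu_k)>\eta$. By (2), $\mathrm{TV}(P_k,G_k)\le\zeta$.

Since $(\mu_k,\mu_{k'})\in R$, every point within $\eta$ of $\mu_k$ is $\eta$-adjacent to every point within $\eta$ of $\mu_{k'}$. Convexity gives $G_k\approx G_{k'}$, and so
$$P_k(S)-e^\varepsilon P_{k'}(S)\le\delta+(1+e^\varepsilon)\zeta .$$
After mixing in the uniform law, the corresponding difference for nonempty $S$ is at most
$$(1-\lambda)\delta+(1+e^\varepsilon)\zeta-\lambda\frac{e^\varepsilon-1}{|Y|}=\delta .$$

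*Differential privacy.* Add independent Laplace noise of scale $2/\varepsilon_0$ to each count, which is $\varepsilon_0$-differentially private [6]. Divide by $n$ and take the Euclidean projection onto the simplex.

The result differs from $\hat z$ by at most $1/n$ times the Euclidean norm of the noise. By Fact 2, it satisfies (2) with some $\zeta_n\to0$, uniformly over the outcome laws. The argument above applies with this estimate in place of $\hat z$ and $\zeta_n$ in place of $\zeta$. ∎

## C Proof of Theorem 1

*The score difference.* Suppose the campaign has $M$ ads. They share an audience, so applying targeting utility in both orders shows that each is delivered with probability $1/M$. Applying engagement utility in both orders turns it into an equality. Hence
$$d(x):=W(A\mid x)-W(B\mid x)=\frac{\alpha_e}M\big(\mathit{close}(A,x)-\mathit{close}(B,x)\big).$$
In particular, $d(A)>0>d(B)$. The ties therefore form a nonempty open subset of the affine space
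$$\mathcal T=\Big\{D\in\mathbb R^{\{0,1\}^\ell}:\sum_xD(x)=1,\ \sum_xD(x)d(x)=0\Big\}.$$

*Every attribute is correlated with $d$.* Fix $i$. We first show that $d$ is nonzero somewhere on each of the faces $x_i=0$ and $x_i=1$. If $A_i\ne B_i$, use the points $A$ and $B$. If $A_i=B_i$, use $A$ and the point obtained by flipping its $i$th bit. Both of these are strictly closer to $A$ than to $B$.

It follows that $x_id(x)$ is not a scalar multiple of $d(x)$, because one face would force the scalar to be $0$ and the other would force it to be $1$. The linear span of $\mathcal T$ is $d^\perp$, so the functional $D\mapsto\sum_xD(x)x_id(x)$ does not vanish identically on $\mathcal T$. Thus almost every tie satisfies $\mathbb E_D[x_id(x)]\ne0$ for all $i$ simultaneously. Fix such a tie.

*The count decides the test.* Let $d_b=\mathbb E_D[d(x)\mid x_i=b]$. We have $(1-p_i)d_0+p_id_1=0$ and $d_1\ne0$, so
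$$\kappa_i:=d_1-d_0=\frac{d_1}{1-p_i}\ne0 .$$
Put $c=\min_i\kappa_i^2/2$.

Condition on the value of $x_i$ for every user. Then $\sigma_A-\sigma_B$ is a sum of $n$ independent variables in $[-1,1]$, with mean
$$N_id_1+(n-N_i)d_0=\kappa_i(N_i-np_i).$$
On one of the two secrets this mean is at least $|\kappa_i|t\sqrt n$. On the other it is at most $-|\kappa_i|t\sqrt n$. The upper bound on $t$ ensures that both secrets have positive probability.

Let $\beta=\alpha_r+e^{-ct^2}$. By Fact 1 and metrics utility, the test applied to the report outputs $1$ with probability at least $1-\beta$ on the first secret and at most $\beta$ on the second. Closeness gives $1-\beta\le e^\varepsilon\beta+\delta$, which rearranges to the claimed bound.

For the last assertion of (a), choose such a tie inside the given neighborhood. Then choose $t$ with $e^{-ct^2}<(1-\delta)/(1+e^\varepsilon)-\alpha_r$. This $t$ is admissible for all attributes once $n$ is large.

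*Part (b).* Compute $f_s(\sigma)$ and flip it with probability $(1-\delta)/(1+e^\varepsilon)$. Report one unit of score for $A$ if the result is $1$, and one unit for $B$ otherwise. This preserves the test with error $\alpha_r$. Any two inputs give close output laws, so convexity gives privacy for every attribute. ∎

If Hamming distance is replaced by another metric, the same proof covers every attribute on which $A$ and $B$ differ.

## D Proofs of Theorem 2 and Corollary 1

*Part (a).* Put $E_u=V(D_u^{i,0})$ and $F_u=V(D_u^{i,1})$. Applying Lemma 1 to the splices gives
$$K_u\approx E_u,\qquad K_u\approx F_u,\qquad E_u\approx F_v\qquad\text{for all }u,v. \tag{3}$$
Let $L_u=(E_u+F_u)/2$. Averaging the first two relations gives $K_u\approx L_u$. Averaging $E_u\approx F_v$ with $F_u\approx E_v$ gives $L_u\approx L_v$.

*A separation observation.* We use the following here and in Appendix E.

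> (∗) If $0<\eta\le\eta_k/3$, then every walk of $\eta$-adjacent points from $\mathcal B_\eta(D_0)$ to $\mathcal B_\eta(D_1)$ has at least $k+1$ steps.

Indeed, suppose a walk has $j\le k$ steps. Take the pairs in $R$ that witness its steps. The triangle inequality gives $\eta_k\le\eta_j\le2\eta$, a contradiction.

Adjacency is a compact relation, so the points within $j$ steps of a closed ball form a compact set. The maps $\psi$ defined below are therefore measurable.

*Part (b): the ecosystem.* Use one ad for each $A\in\{0,1\}^\ell$, delivered uniformly. Let $\mathit{close}(A,x)=2^{-\mathrm{dist}(A,x)}$, and let the conversion probability be $\alpha_e\,\mathit{close}(A,x)$ with $0<\alpha_e\le1$. Targeting and engagement utility both hold.

The matrix $W(A\mid x)$ is a nonzero multiple of the $\ell$th tensor power of $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$. Hence $D\mapsto WD$ is injective.

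Let $C$ contain all attributes and $\Theta$ all populations. The set whose closure defines $R$ is already compact: it is a finite union of continuous images of the compact set of tuples $(D^{i,0},D^{i,1},q,q')$. So, for $D$ of full support, the points one hop from $WD$ are exactly the laws $WD^{i,q}$.

*Part (b): generic candidates need three hops.* Suppose full-support populations $D,D'$ have hop distance at most two. By injectivity, $D^{i,q}=D'^{j,q'}$ for some $i,j,q,q'$. There are two cases.

- If $q\in\{0,1\}$, comparing supports gives $j=i$ and $q'=q$. Then $\ln(D/D')$ is constant on a face of the cube.
- If $0<q<1$, then also $0<q'<1$. Then $\ln(D/D')$ is an affine function of $x$.

As $\ell\ge2$, these conditions put $\ln(D/D')$ in a finite union of proper linear subspaces, each containing the constants. For fixed $D$, the map sending $D'$ to $\ln(D/D')$ modulo constants is a diffeomorphism. So almost every tuple of candidates has $\eta_2>0$ for every pair.

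*Part (b): the mechanism.* By (∗), for small $\eta$ the balls $\mathcal B_\eta(D_u)$ are pairwise at least three steps apart. Define
$$\psi(z)=\begin{cases}K_u&\text{if }z\in\mathcal B_\eta(D_u),\\ L_u&\text{if }z\text{ is exactly one step from }\mathcal B_\eta(D_u),\\ L_1&\text{otherwise.}\end{cases}$$
The separation makes this well defined. Adjacent points receive equal laws, or $K_u$ and $L_u$, or $L_u$ and $L_v$. In each case the laws are close by (1). The differentially private version of Lemma 2 completes the proof. ∎

*Corollary 1, item 1.* Post-process the view into a guess of $u$, and let $r$ be the average of $L_u(u)$. Summing $L_u(u)\le e^\varepsilon L_v(u)+\delta$ over ordered pairs $u\ne v$ gives
$$(N-1)r\le e^\varepsilon(1-r)+(N-1)\delta,$$
so $r\le r_N$. Since $K_u(u)\le T(L_u(u))$, concavity and monotonicity of $T$ bound the success probability by $T(r_N)$.

For tightness, let $L_u$ put mass $r_N$ on $u$, and let $K_u$ put mass $T(r_N)$ on $u$. Each spreads its remaining mass uniformly over the other indices. The identity $r_N=e^\varepsilon(1-r_N)/(N-1)+\delta$ gives $L_u\approx L_v$. The laws $L_u$ and $K_u$ come from $\mathrm{Bern}(r_N)$ and $\mathrm{Bern}(T(r_N))$ by the same post-processing, so they are close. Now apply Theorem 2(b).

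*Item 2.* The two nonconstant branches of $T$ agree at $1-r_2$, and $1-r_2\le r_2$. Hence
$$T(r_2)=\min\{1,\ 1-e^{-\varepsilon}(1-r_2-\delta)\}.$$
The stated bound equals $2T(r_2)-1$, so the claim and its tightness follow from item 1.

*Item 3.* When $\delta=0$, (3) gives $K_u\le e^{2\varepsilon}F_1$ as measures. For a uniform index $U$,
$$I(U;\text{view})\le\mathbb E_U\,\mathrm{KL}(K_U\,\|\,F_1)\le2\varepsilon .$$
The bits of $U$ are independent, so $I(U;\text{view})\ge\sum_jI(U_j;\text{view})$. This sum is at least $kJ(\beta)$ by Fact 3, because $J$ is convex and decreases on $[0,1/2]$.

For tightness, take $k\ge1/\beta$ and $\rho=\lfloor\beta k\rfloor-1$. Let $v$ be the fraction of $\{0,1\}^k$ lying in a Hamming ball of radius $\rho$, and set $e^{2\varepsilon}=k/v$. By Fact 3,
$$\varepsilon\le\tfrac k2J(\rho/k)+\ln(k+1)=\tfrac k2J(\beta)+O_\beta(\log k).$$

Let $L_u$ give weight $e^\varepsilon$ to each point of the ball around $u$, and weight $1$ to every other point. Define $K_u$ in the same way with weight $e^{2\varepsilon}$. The two normalizing constants do not depend on $u$, and their ratio lies in $[1,e^\varepsilon]$. Therefore (1) holds.

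The law $K_u$ puts mass $(1-v)/(k+1-v)<1/k$ outside the ball. Its expected number of wrong bits is thus strictly below $\rho+1\le\beta k$. By Theorem 2(b), a large enough campaign achieves average error at most $\beta$. ∎

## E Proof of Theorem 3

*Limiting the advantage.* Let $\varphi(z)$ be the probability that the advertiser outputs $1$ when outcomes are i.i.d. from $z$. This is a polynomial in $z$. Lemma 1, continuity and $T(s)\ge s$ give
$$\varphi(\nu)\le T(\varphi(\mu))\qquad\text{for all }(\mu,\nu)\in R .$$

Take a chain attaining $\eta_k$. By Fact 2, $\varphi$ changes by at most $\sqrt{2n}\,\eta_k$ across each of its $k+1$ gaps. As $T$ is nondecreasing and $e^\varepsilon$-Lipschitz, induction along the chain gives
$$\varphi(WD_1)\le T^k(\varphi(WD_0))+(k+1)e^{k\varepsilon}\sqrt{2n}\,\eta_k .$$
The advantage is therefore at most $a_k+(k+1)e^{k\varepsilon}\sqrt{2n}\,\eta_k$. This proves the lower bound on $n^*(a)$. When $h$ is finite, taking $k=h$ bounds the advantage by $a_h$.

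*Achieving the advantage.* Let $k<h$ and $\eta=\eta_k/3$. Let $g(z)$ be the minimum of $k+1$ and the number of steps from $\mathcal B_\eta(D_0)$ to $z$. Choose $s$ attaining $a_{k+1}$, and set
$$\psi(z)=\mathrm{Bern}\big(T^{g(z)}(s)\big).$$

The values of $g$ at adjacent points differ by at most one, so Lemma 2 applies. By (∗), $g=0$ on $\mathcal B_\eta(D_0)$ and $g=k+1$ on $\mathcal B_\eta(D_1)$. The resulting advantage is at least
$$a_{k+1}-\frac{9\Lambda m}{n\eta_k^2},$$
which proves the upper bound on $n^*(a)$.

Letting $n\to\infty$ for each $k<h$ shows that the supremum is $a_h$. The differentially private version of Lemma 2 gives the same limits. ∎

## F Proof of Theorem 4

The chain in (3) has three steps, so the advantage is at most $a_3$.

*Lower bounds.* For $k=1$, Fact 2 gives $a\le\sqrt{2n/n_1}$.

For the other cases, define *merging face $b$* as follows. Take the population that gives less mass to $x_i=b$. Keep that mass, but replace its conditional law on the face by that of the other population. Because outcomes include $x_i$, its outcome law moves by squared Hellinger distance exactly $s_b$. By Fact 2, the advantage changes by at most $\sqrt{2ns_b}$. Every population obtained in this way is a reweighting of a splice, so Lemma 1 applies to it.

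After merging one face, both populations are one reweighting away from their common conditional law. Their advantage is then at most $a_2$. Choosing the face with smaller $s_b$ gives $a\le a_2+\sqrt{2n/n_3}$.

After merging both faces, the populations are reweightings of each other. This gives $a\le a_1+2\sqrt{2n/n_2}$.

In all three cases $a\le a_{k-1}+2\sqrt{2n/n_k}$, which is the stated lower bound.

*Mechanisms.* Assume $n_k<\infty$. Put $\gamma=(a_k-a)/8$ and $n=\lceil16n_k\ln(1/\gamma)\rceil$. For each $b$ with $H_b>0$, let
$$w_b=\lceil\ln(1/\gamma)/H_b^2\rceil\le2\ln(1/\gamma)/H_b^2 .$$
Call class $b$ *full* if at least $w_b$ users have $x_i=b$. In that case, let $\tau_b\in\{0,1\}$ be the result of the likelihood ratio test between $WD_0^{i,b}$ and $WD_1^{i,b}$ on the first $w_b$ of those users.

Choose $s$ attaining $a_k$. The mechanism reports a sample from $\mathrm{Bern}(T^g(s))$, where the level $g$ is defined as follows.

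- For $k=1$, let $g$ be the result of the likelihood ratio test on all outcomes.
- For $k=2$, fix the class $b$ with larger $s_b$. Let $g=2\tau_b$ if that class is full, and $g=1$ otherwise.
- For $k=3$, let $g=3\tau_0$ if both classes are full and $\tau_0=\tau_1$. Otherwise let $g=1+\tau_b$, where $b$ is the least index of a full class.

Every class that is used has expected size at least $8w_b$ under both candidates. For $k=3$ this implies $n\ge w_0+w_1$. Some class is therefore full on every input, and $g$ is well defined.

*Privacy.* For $k=1$, any two levels differ by at most one, so any two output laws are close.

For $k\ge2$, fix any prior $D$ with $0<p_i<1$. Draw two infinite i.i.d. streams of outcomes, one from $WD^{i,0}$ and one from $WD^{i,1}$. For each count, generate the audience's outcomes from prefixes of these same streams. The streams determine each $\tau_b$, and the count determines only which classes are full.

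With the streams fixed, the level ranges within the following set as the count varies:

- $\{1,2\tau_b\}$, if $k=2$;
- $\{3\tau,1+\tau\}$, if $k=3$ and $\tau_0=\tau_1=\tau$;
- $\{1,2\}$, if $k=3$ and $\tau_0\ne\tau_1$.

Each set consists of two consecutive integers. The output laws for any two counts are thus close given the streams. Convexity removes the conditioning.

*Advantage.* Under $D_u$, each class that is used fails to be full with probability at most $e^{-w_b}\le\gamma$, by Fact 1. Each likelihood ratio test errs with probability at most $\gamma$, by Fact 2. Hence $g=ku$ except with probability at most $4\gamma$. The advantage is at least
$$T^k(s)-s-8\gamma=a. \qquad ∎$$
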